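# On finite certificates for infinite linear systems with strict inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the solvability of an arbitrary system of weak and strict linear inequalities in $\mathbb R^n$, with no closedness, compactness or Slater assumption. The system is enlarged with the pointwise limits of its inequalities. These limits are lexicographic inequalities, and they leave the solution set unchanged. We prove that the system is inconsistent if and only if at most $n+1$ of them admit an algebraic refutation with at most $n$ steps and $2n$ positive multipliers. Each of the three bounds is sharp. For solutions in a set with finite Helly number $h$ (so $h=2^n$ for integer solutions), it suffices to test $h$ limit inequalities at a time. We also characterize the systems for which the two conditions of Goberna, Jornet and Rodríguez are sufficient after the addition of any finite set of inequalities. For countable systems, we show that exactly $2n+1$ conditions of type $F_\sigma$ or $G_\delta$ are needed to express consistency. An application to linear optimization closes the paper.

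## 1. INTRODUCTION

The object of this paper is the system
$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ \ a_t'x>b_t,\ t\in S\} \tag{1.1}$$
in $\mathbb R^n$, $n\ge1$. Here $W$ and $S$ are disjoint sets of any cardinality, and $T:=W\cup S\neq\emptyset$. We write $F$ for the solution set of $\sigma$. Making all the inequalities weak gives the relaxed system $\overline\sigma$, with solution set $\overline F$.

When $T$ is finite, Motzkin's transposition theorem certifies inconsistency by one linear combination of the constraints. For arbitrary $T$, Goberna, Jornet and Rodríguez [9, Proposition 2.1] proved that a consistent system satisfies
$$\binom{0_n}{1}\notin \operatorname{cl}\operatorname{cone}\left\{\binom{a_t}{b_t},\ t\in T\right\} \tag{1.2}$$
and
$$0_{n+1}\notin \operatorname{conv}\left\{\binom{a_t}{b_t},\ t\in S\right\}+\operatorname{cone}\left\{\binom{a_t}{b_t},\ t\in W\right\}. \tag{1.3}$$
Condition (1.2) is equivalent to $\overline F\ne\emptyset$ by Fan's theorem [8], and (1.3) is void if $S=\emptyset$. They also proved that the two conditions are sufficient when the set in (1.3) is closed, and that this assumption cannot simply be omitted.

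Goberna and Rodríguez [11] later gave a necessary and sufficient condition: the origin must lie outside the evenly convex hull of a set built from the coefficients (see also [7]). For conic systems, facial reduction gives exact certificates of infeasibility [2, 16]. These criteria involve an object that depends on the whole system, namely an evenly convex hull or the dual cones of the faces of a closed cone.

Criteria that test only finitely many constraints at a time are known under additional hypotheses. Examples are the Helly-type theorems in [19, Section 21] and [15], and Klee's theorem on families of open convex sets that are closed under limits [14]. Jeroslow and Kortanek [12] avoid such hypotheses for weak systems by admitting solutions in a non-Archimedean field. The Helly-type theorems for integer and mixed-integer solutions [5, 1] concern finite systems, and they fail for infinite ones (Example 2.3).

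Section 2 gives an existence theorem that holds for every system (1.1) and provides a certificate whose size depends only on $n$. Its only infinitary operation is the limit of a sequence of individual constraints, so no hull of the coefficient set is formed. Section 3 determines when (1.2) and (1.3) are sufficient for a system and all its finite extensions. Section 4 finds the exact number of conditions of their topological type that a general existence theorem for countable systems requires. Section 5 treats optimization problems.

We now fix the notation. Let $g_t(x):=a_t'x-b_t$, and let $H_t$ be the solution set of the inequality with index $t$. In the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$, let $K_\sigma$ be the convex cone generated by the $g_t$ and the constant $1$. The non-homogeneous Farkas Lemma [10, Corollary 3.1.2] states that, if $\overline F\neq\emptyset$, the affine functions that are nonnegative on $\overline F$ are those in $\operatorname{cl}K_\sigma$. By testing a point of the relative interior $\operatorname{rint}\overline F$, one obtains the familiar equivalence
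$$F\ne\emptyset\iff \overline F\neq\emptyset\ \text{ and no } g_s,\ s\in S,\text{ vanishes identically on }\overline F. \tag{1.4}$$

The *Helly number* $h(Z)$ of a non-empty set $Z\subset\mathbb R^n$ is the least $h$ with the following property: every finite system of weak inequalities without solutions in $Z$ has a subsystem of at most $h$ inequalities without solutions in $Z$. By [1, Theorem 1.1 and Proposition 1.2],
$$h(\mathbb Z^p\times\mathbb R^{n-p})=2^p(n-p+1).$$
In particular, $h(\mathbb R^n)=n+1$.

A *lexicographic inequality* $f\succ0$ is given by a list $f=(f_1,\dots,f_k,\varepsilon)$, where $k\ge 0$, the $f_j$ are affine functions and $\varepsilon=\pm1$. A point $x$ solves it if the first nonzero entry of $f(x)$ is positive. Thus $g\ge0$ corresponds to $(g,1)$, and $g>0$ to $(g,-1)$. We identify inequalities with the same solution set. Such inequalities are a classical tool for describing convex sets, in particular those with convex complement [17, 18].

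We call $f\succ0$, with solution set $H$, a *limit inequality* of $\sigma$ if there is a sequence $\{t_r\}\subset T$ such that, for each $x\in\mathbb R^n$,
$$x\in H\iff x\in H_{t_r}\qquad\text{for all sufficiently large } r. \tag{1.5}$$
The threshold for $r$ may depend on $x$. The system $\widehat\sigma$ of all limit inequalities contains $\sigma$, and each of them holds on $F$. Hence its solution set is again $F$.

The proof of (i) below shows how to compute limit inequalities. It uses the successive normalization that also defines the Frenet frame of a sequence [3].

**PROPOSITION 1.1.** (i) *Every sequence in $T$ has a subsequence that defines a limit inequality $(f_1,\dots,f_k,\varepsilon)\succ0$ with $k\le n$.*

(ii) *Let $H\subset\mathbb R^n$. If for each finite $P\subset\mathbb R^n$ there is $t\in T$ with $H\cap P=H_t\cap P$, then $H$ is the solution set of a limit inequality.*

**Proof.** (i) We may assume that $\{t_r\}\subset W$ or $\{t_r\}\subset S$. Let $L$ be a non-empty affine manifold. We show by induction on $\dim L$ that, along a subsequence, (1.5) holds for all $x\in L$, for some $f$ with $k\le\dim L$.

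If infinitely many $g_{t_r}$ vanish on $L$, keep those indices and take $f=(1)$ or $f=(-1)$, according as they lie in $W$ or in $S$. Otherwise, a subsequence of the normalized restrictions of the $g_{t_r}$ to $L$ converges to a nonzero affine function $u$ on $L$. Wherever $u(x)\ne0$, the sign of $g_{t_r}(x)$ is eventually that of $u(x)$.

If $u$ is constant, as it must be when $\dim L=0$, take $f=(\operatorname{sign}u)$. If not, apply the induction hypothesis on $\{x\in L\mid u(x)=0\}$, and put an affine extension of $u$ in front of the list obtained.

(ii) Testing sets $P$ with three points shows that $H$ and its complement are convex. We claim that every non-empty affine manifold $L$ contains a countable set $D_L$ such that
$$L\cap H=\operatorname{conv}(D_L\cap H),\qquad L\setminus H=\operatorname{conv}(D_L\setminus H).$$

Recall that a relatively open convex set is the convex hull of any dense subset of itself. So, if $L\cap H$ or $L\setminus H$ is empty, any countable dense subset of $L$ will do. Otherwise, a hyperplane $L'$ of $L$ separates these two sets. Since they cover $L$, one open side of $L'$ lies in $H$ and the other lies outside $H$. By induction on the dimension, we can take for $D_L$ the union of $D_{L'}$ and a countable dense subset of $L$.

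Enumerate $D_{\mathbb R^n}$, and choose $t_r$ so that $H_{t_r}$ agrees with $H$ on its first $r$ points. Since each $H_{t_r}$ and its complement are convex, (1.5) holds. Applying (i) to this sequence shows that $H$ is the solution set of a lexicographic inequality. ∎

## 2. EXISTENCE OF SOLUTIONS

Given a list $f$ as above and a non-empty affine manifold $L$, the *leading entry* $f_L$ is the first entry of $f$ that does not vanish identically on $L$. For $x\in L$,
$$f_L(x)>0\ \Longrightarrow\ f(x)\succ0\ \Longrightarrow\ f_L(x)\ge0. \tag{2.1}$$
It follows that the solution set of $f\succ0$ determines the restriction of $f_L$ to $L$ up to a positive factor.

A *refutation of length* $q\ge0$ of the inequalities $f^1\succ0,\dots,f^m\succ0$ consists of multipliers $\lambda^1,\dots,\lambda^q\in\mathbb R^m_+$ and affine manifolds $\mathbb R^n=L_0\supset L_1\supset\dots\supset L_q$, of which only the last may be empty, such that:

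(a) for $j=1,\dots,q$, the function $\sum_i\lambda^j_if^i_{L_{j-1}}$ equals a nonpositive constant on $L_{j-1}$;

(b) for $j=1,\dots,q$, $\ L_j=\{x\in L_{j-1}\mid f^i_{L_{j-1}}(x)=0\text{ whenever }\lambda_i^j>0\}$; and

(c) either $L_q=\emptyset$, or some $f^i_{L_q}$ equals a negative constant on $L_q$.

These requirements can be checked by linear algebra. The descent through affine manifolds follows the idea of facial reduction [2], but here every step uses the same finite list of inequalities.

**PROPOSITION 2.1.** *Let $\sigma$ be any system of the form (1.1).*

(i) *Let $\emptyset\ne Z\subset\mathbb R^n$ have finite Helly number $h$. Then $\sigma$ has a solution in $Z$ if and only if every subsystem of $\widehat\sigma$ with at most $h$ inequalities has a solution in $Z$.*

(ii) *Exactly one of the following statements holds:*

(ii.a) *$\sigma$ is consistent.*

(ii.b) *Some subsystem of $\widehat\sigma$ with at most $n+1$ inequalities has a refutation.*

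*In case (ii.b), the refutation can be chosen with length $q\le n$ and with at most $n+q\le 2n$ positive multipliers in total.*

**Proof.** (i) Necessity holds because $\sigma$ and $\widehat\sigma$ have the same solutions. For sufficiency, assume that $F\cap Z=\emptyset$.

Let $P\subset Z$ be finite. As is usual in Helly-type arguments (see, e.g., [1]), consider the polytopes
$$Q_t:=\operatorname{conv}(P\cap H_t)\subset H_t,\qquad t\in T.$$
Only finitely many of them are distinct, and they have no common point in $Z$. Each is the solution set of a finite system of weak inequalities. By the definition of $h$, at most $h$ of these polytopes already have no common point in $Z$. Since $P\cap H_t\subset Z\cap Q_t$, there are $t_1,\dots,t_h\in T$, not necessarily distinct, such that
$$P\cap H_{t_1}\cap\dots\cap H_{t_h}=\emptyset. \tag{2.2}$$

Identify subsets of $\mathbb R^n$ with points of the compact product space $\{0,1\}^{\mathbb R^n}$, and let $\mathcal H$ be the closure of $\{H_t,\ t\in T\}$. For each $z\in Z$, the set
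$$\mathcal E_z:=\{(H^1,\dots,H^h)\in\mathcal H^h\mid z\notin H^1\cap\dots\cap H^h\}$$
is closed in the compact space $\mathcal H^h$. By (2.2), these sets have the finite intersection property. Hence they have a common element $(H^1,\dots,H^h)$, and
$$Z\cap H^1\cap\dots\cap H^h=\emptyset .$$
By Proposition 1.1(ii), each $H^i$ is the solution set of an inequality of $\widehat\sigma$.

(ii) Suppose that $x\in F$ and that some subsystem of $\widehat\sigma$ has a refutation. If $x\in L_{j-1}$, then all the terms of the sum in (a) are nonnegative at $x$, by (2.1). They must therefore vanish, so $x\in L_j$. By induction $x\in L_q$, and then (c) contradicts (2.1). Thus (ii.a) and (ii.b) exclude each other.

Now let $\sigma$ be inconsistent. By (i), there are inequalities $f^1\succ0,\dots,f^m\succ0$ in $\widehat\sigma$, with $m\le n+1$, that have no common solution. Start with $L_0=\mathbb R^n$, and stop as soon as (c) holds.

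Suppose that (c) fails for $L:=L_{j-1}$. Then $L\ne\emptyset$, and each $f^i_L$ is either nonconstant on $L$ or a positive constant there. Let $J$ be the set of indices of the first kind. For $i\in J$, let $\ell_i\neq0$ be the linear part of $f_L^i$ on the subspace parallel to $L$.

By (2.1), the system $\{f_L^i>0,\ i\in J\}$ has no solution in $L$. In particular $J\neq\emptyset$. By Carver's theorem [4], some convex combination of these functions is a nonpositive constant on $L$. Thus the polytope
$$\Lambda:=\Big\{\lambda\in\mathbb R^J_+\ \Big|\ \sum_{i\in J}\lambda_i=1,\ \sum_{i\in J}\lambda_i\ell_i=0\Big\}$$
is non-empty. For $\lambda\in\Lambda$, the function $\sum_i\lambda_if_L^i$ is constant on $L$, and its value depends linearly on $\lambda$. Let $\lambda^j$ be a vertex of $\Lambda$ minimizing this value, extended by zero outside $J$. Then (a) holds, and we define $L_j$ by (b).

Let $I$ be the support of $\lambda^j$, and put $p_j:=|I|$. Since $\lambda^j$ is a vertex, the vectors $(\ell_i,1)$, $i\in I$, are linearly independent. The $\ell_i$, $i\in I$, are linearly dependent, so their rank is exactly $p_j-1$. As they are nonzero,
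$$1\le p_j-1\le\dim L_{j-1}.$$
Moreover, $L_j$ is either empty or of dimension $\dim L_{j-1}-(p_j-1)$.

Consequently the construction stops after some number $q$ of steps, and
$$q\le\sum_{j=1}^q(p_j-1)\le n.$$
This gives $q\le n$ and $\sum_jp_j\le n+q$. ∎

**REMARKS**

2.1. If $T$ is finite, then $\widehat\sigma=\sigma$. Hence neither $h$ in (i) nor $n+1$ in (ii) can be lowered.

2.2. A certificate in Motzkin's theorem gives a refutation of length at most one. So does the failure of (1.3). In these terms, [9, Proposition 2.1(ii.b)] describes a situation in which one step and the original inequalities are enough.

2.3. Part (i) yields a criterion that mentions only the original constraints. The system $\sigma$ has no solution in $Z$ if and only if there is a sequence of subsystems, each with at most $h$ inequalities, such that every point of $Z$ solves only finitely many of them. To obtain it, group the $r$-th terms of the sequences defining the $h$ limit inequalities.

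2.4. For analytic data, $\widehat\sigma$ is explicit. Let $T$ be a compact interval, partitioned arbitrarily into $W$ and $S$, and let $a_t,b_t$ be analytic near $T$. Every sequence in $T$ has a subsequence that is constant or tends strictly from one side to some $t_0$, within $W$ or within $S$. In the second case, Taylor's formula gives the limit inequality
$$\big(g_{t_0},\ \theta g^{(1)}_{t_0},\ \dots,\ \theta^kg^{(k)}_{t_0},\ \varepsilon\big)\succ0 .$$
The derivatives are taken in $t$, and $k$ is large enough that those of higher order lie in the span of those displayed. Here $\theta=1$ for an approach from the right and $\theta=-1$ from the left, while $\varepsilon=1$ for $W$ and $\varepsilon=-1$ for $S$. Proposition 2.1 then involves only Taylor coefficients of the data.

The first example is the one used in [9] to show that closedness cannot be omitted.

**EXAMPLE 2.1.** The system $\{tx_1+x_2>-t^2,\ t\neq0;\ -x_2>0\}$ satisfies (1.2) and (1.3). The sequence $t_r=1/r$ gives the limit inequality $(x_2,x_1,1)\succ0$. Combine it with $(-x_2,-1)\succ0$, using unit multipliers. Then $L_1=\{x\mid x_2=0\}$, and on $L_1$ the second inequality has leading entry $-1$. This is a refutation of length one.

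The next example shows that the bounds $n$ and $2n$ are sharp, however many limit inequalities are used.

**EXAMPLE 2.2.** Consider
$$\sigma=\Big\{r^{-n}\pm\sum_{j=1}^nr^{1-j}x_j\ge0,\ r=1,2,\dots;\quad x_n>0\Big\},$$
where both signs are included. Then $\widehat\sigma$ consists of $\sigma$ and the two inequalities
$$(x_1,\dots,x_n,1)\succ0,\qquad(-x_1,\dots,-x_n,1)\succ0. \tag{2.3}$$
Their only common solution is $0_n$, so $\sigma$ is inconsistent.

Put $M_k:=\{x\mid x_1=\dots=x_k=0\}$, with $M_0=\mathbb R^n$, and let $k<n$. On $M_k$, the leading entries of the weak inequalities of $\sigma$ are positive at $0_n$. The remaining leading entries are $x_{k+1}$, $-x_{k+1}$ and $x_n$. Hence (c) fails on $M_k$.

In a step starting from $M_k$, evaluating (a) at $0_n$ shows that the weak inequalities of $\sigma$ have zero multipliers. If $k+1<n$, so does $x_n>0$. Therefore either all the multipliers vanish, or at least two are positive and the next manifold is $M_{k+1}$. Every refutation thus has length at least $n$ and at least $2n$ positive multipliers.

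All $n$ affine entries in (2.3) are needed. If the entries $\pm x_n$ are deleted there, every finite subsystem is solved by $(0,\dots,0,\delta)'$ for small $\delta>0$.

**EXAMPLE 2.3.** The weak system $\{t^2x_1+x_2\ge2t,\ t\in\,]0,1];\ x_2\le\frac12\}$ has the real solution $(2,\frac12)'$. Each finite subsystem has the integer solution $(k,0)'$ for large $k$. However, letting $t\to0$ gives the limit inequality $x_2>0$. Together with $x_2\le\frac12$, it excludes all integer solutions.

## 3. THE CLOSEDNESS ASSUMPTION REVISITED

We now ask when the original conditions suffice. Call $\sigma$ *regular* if, for every finite (possibly empty) system $\tau$ of weak and strict inequalities, $\sigma\cup\tau$ is consistent whenever it satisfies (1.2) and (1.3). Asking for a property to hold uniformly in this way is in the spirit of the uniform duality of [6].

Let $A_\sigma\subset K_\sigma$ be the set of finite nonnegative combinations $\mu+\sum_t\lambda_tg_t$ with $\mu+\sum_{t\in S}\lambda_t>0$. It is invariant under positive scaling, and $A_\sigma+K_\sigma\subset A_\sigma$. If (1.2) holds, then (1.3) is equivalent to $0\notin A_\sigma$. Indeed, evaluating a representation of $0$ at a point of $\overline F$ forces $\mu=0$.

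A weak system $\rho$ is *locally Farkas–Minkowski* (LFM) if $K_\rho$ contains every affine function that is nonnegative on the solution set of $\rho$ and vanishes at some solution. For consistent systems this is the notion used in [9, 10]. Inconsistent systems satisfy it vacuously.

**PROPOSITION 3.1.** *The following conditions are equivalent:*

(i) *$\sigma$ is regular;*

(ii) *the defining property of regularity holds for every $\tau$ formed by one weak and one strict inequality; and*

(iii) *$\overline\sigma\cup\{w(x)\le0\}$ is LFM for every $w\in K_\sigma\setminus A_\sigma$.*

**Proof.** (i) ⇒ (ii) is trivial.

(ii) ⇒ (iii) Let $w\in K_\sigma\setminus A_\sigma$ and $\rho:=\overline\sigma\cup\{w\le0\}$. Let $u$ be an affine function that is nonnegative on the solutions of $\rho$ and vanishes at a solution $\bar x$. The system $\sigma\cup\{-w\ge0,\ -u>0\}$ is inconsistent, while $\bar x$ solves its relaxation. Hence it violates (1.3), so that
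$$g-\alpha w-\beta u=0$$
for some $g\in K_\sigma$ and $\alpha,\beta\ge0$, where $\beta>0$ or $g\in A_\sigma$. If $\beta=0$, then $(1+\alpha)w=g+w\in A_\sigma$, a contradiction. Thus $\beta>0$ and $u\in K_\rho$.

(iii) ⇒ (i) Finite systems satisfy (iii), by the Farkas Lemma. It is therefore enough to prove the following statement.

(∗) If $\sigma_1$ and $\sigma_2$ satisfy (iii), and $\sigma_1\cup\sigma_2$ satisfies (1.2) and (1.3), then $\sigma_1\cup\sigma_2$ is consistent.

Write $K_i$ and $A_i$ for the sets associated with $\sigma_i$, and $K=K_1+K_2$ and $A$ for those of the union. Then $0\notin A$. Let $\bar x$ solve the relaxed union, and suppose that the union is inconsistent. By (1.4) and the Farkas Lemma, one of its strict inequalities $g_s>0$ satisfies
$$g_s(\bar x)=0,\qquad -g_s\in\operatorname{cl}K.$$

Let $D:=K_1\cap(-K_2)$ and choose $w\in\operatorname{rint}D$, so that $D+\mathbb Rw=\operatorname{span}D$. Since $w\in K_1$ and $-w\in K_2$, we have $w(\bar x)=0$. Since $0\notin A$, we also have $w\notin A_1$ and $-w\notin A_2$.

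The cones $C_i:=K_i+\mathbb Rw$ are thus those of the LFM systems $\overline\sigma_1\cup\{w\le0\}$ and $\overline\sigma_2\cup\{-w\le0\}$, both of which are solved by $\bar x$. Hence every $u\in\operatorname{cl}C_i$ is nonnegative at $\bar x$, and
$$u\in\operatorname{cl}C_i,\quad u(\bar x)=0\quad\Longrightarrow\quad u\in C_i. \tag{3.1}$$

Let $u\in\operatorname{cl}C_1\cap(-\operatorname{cl}C_2)$. Then $u(\bar x)=0$, so $u\in C_1\cap(-C_2)$ by (3.1). It follows that $u+\gamma w\in D$ for large $\gamma$. Therefore
$$\operatorname{cl}C_1\cap(-\operatorname{cl}C_2)=D+\mathbb Rw=\operatorname{span}D .$$
Since this intersection is a linear subspace, $\operatorname{cl}C_1+\operatorname{cl}C_2$ is closed [19, Corollary 9.1.3]. This sum contains $K$, so $-g_s=u_1+u_2$ with $u_i\in\operatorname{cl}C_i$. Both $u_i$ vanish at $\bar x$, and (3.1) gives $-g_s\in C_1+C_2=K$. Then $0=g_s+(-g_s)\in A$, a contradiction. ∎

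**COROLLARY 3.1.** *Consider the classes of systems in $\mathbb R^n$ that contain the finite systems, are closed under finite unions, and on which (1.2) and (1.3) imply consistency. The regular systems form the largest such class.*

**Proof.** Every member of such a class is regular by definition, and finite systems are regular by Proposition 3.1. Let $\sigma_1,\sigma_2$ be regular and let $\tau$ be finite. Then $\sigma_2\cup\tau$ is regular. Applying (∗) to $\sigma_1$ and $\sigma_2\cup\tau$ shows that $\sigma_1\cup\sigma_2$ is regular. ∎

The next example shows that adding one inequality at a time is not enough in (ii).

**EXAMPLE 3.1.** Let $\sigma=\{t'x\le1,\ \|t\|=1\}$ in $\mathbb R^2$. Then $K_\sigma$ consists of all the affine functions that are nonnegative on the unit disc. After adding one weak inequality, (1.2) suffices by Fan's theorem. If adding one strict inequality $u>0$ causes inconsistency, then $-u\in K_\sigma$, so (1.2) or (1.3) fails.

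Nevertheless, $\sigma\cup\{x_2\ge1,\ x_1>0\}$ is inconsistent and satisfies both conditions. Indeed, $(0,1)'$ solves its relaxation, and each finite subsystem is solved by $(\delta,1)'$ for small $\delta>0$.

Regularity is not comparable with closedness of the set in (1.3). That set is closed for the non-regular system $\sigma\cup\{x_1>0\}$, and it is not closed for the regular system $\{tx_1>0,\ t\in\,]0,1]\}$.

## 4. TOPOLOGY

One might hope to remove the closedness assumption by adding a fixed number of conditions similar to (1.2) and (1.3). We show that the number must grow with $n$, and we determine it.

Let $W$ and $S$ be countably infinite, and give the data space $\Theta:=(\mathbb R^{n+1})^T$ the product topology. Call a condition on $\sigma$ *simple* if it defines an $F_\sigma$ or a $G_\delta$ subset of $\Theta$.

Since $\mathbb R^p$ is a countable union of compact sets, the projection onto $\Theta$ of an $F_\sigma$ subset of $\Theta\times\mathbb R^p$ is $F_\sigma$. Hence (1.2), which says that $\overline F\ne\emptyset$, is $F_\sigma$. So is the negation of (1.3), because there are countably many finite supports for the multipliers. Both conditions remain simple when applied to any auxiliary countable system whose coefficients depend continuously on $\sigma$.

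**PROPOSITION 4.1.** *On $\Theta$, consistency is a Boolean combination of $2n+1$ simple conditions, and it is not a Boolean combination of fewer.*

**Proof.** For $k=0,\dots,n$, consider the conditions

$(\alpha_k)$ $\overline F$ contains $k+1$ affinely independent points;

$(\beta_k)$ some $g_s$, $s\in S$, vanishes at $k+1$ affinely independent points of $\overline F$.

Consider also the condition

$(\gamma)$ $(\beta_0)$ holds, or $-1\in\operatorname{cone}\{g_t,\ t\in T\}$, or some $y\ne0_n$ satisfies $a_t'y\ge0$ for all $t\in T$.

All of these are $F_\sigma$, by the projection argument. If $\dim\overline F=k\ge0$, then (1.4) shows that $\sigma$ is inconsistent exactly when $(\beta_k)$ holds. If $\overline F$ is a singleton, $(\gamma)$ is equivalent to $(\beta_0)$.

If $\overline F=\emptyset$, then $(\gamma)$ holds. To see this, suppose that $-1\notin\operatorname{cone}\{g_t,\ t\in T\}$ and enumerate $T$. The first $r$ inequalities of $\overline\sigma$ then have a solution $x^r$. The sequence $\{x^r\}$ has no cluster point, so any cluster point of $x^r/\|x^r\|$ serves as $y$.

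Thus consistency is determined by the $2n+1$ conditions $(\alpha_1),\dots,(\alpha_n)$, $(\beta_1),\dots,(\beta_n)$ and $(\gamma)$.

For the lower bound we use the classical difference hierarchy [13, Section 22]. Let $\Omega$ be the Cantor space and let $N:=2n+1$. To each chain $E_1\supset\dots\supset E_N$ of $F_\sigma$ subsets of $\Omega$, associate the set of points lying in an odd number of the $E_j$. Let $\mathcal D$ be the class of sets obtained in this way. We recall two standard facts, with their proofs.

First, *every Boolean combination $B$ of $2n$ sets of type $F_\sigma$ belongs to $\mathcal D$.* Write $B=\{\omega\mid\varphi(y(\omega))=1\}$, where $y(\omega)\in\{0,1\}^{2n}$ records membership in those sets. Let $\nu(y)$ be the largest $l\geq 0$ for which there is a chain $y^1\le\dots\le y^l\le y$ along which $\varphi$ takes the values $1,0,1,\dots$. Then $\nu$ is nondecreasing, $\nu\le N$, and $\nu(y)$ is odd exactly when $\varphi(y)=1$. The sets $\{\omega\mid\nu(y(\omega))\ge j\}$ are finite unions of finite intersections of $F_\sigma$ sets, and they form the required chain.

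Second, *$\mathcal D$ is not closed under complements.* Take an $F_\sigma$ set $U\subset\Omega\times\Omega$ whose sections $U_\xi$ include all the $F_\sigma$ subsets of $\Omega$ [13, Theorem 22.3]. Take also a homeomorphism $\omega\mapsto(\omega_1,\dots,\omega_N)$ of $\Omega$ onto $\Omega^N$. Let $B\in\mathcal D$ correspond to the chain
$$E_j:=\{\omega\mid\omega\in U_{\omega_i}\text{ for all }i\le j\}.$$
If $\Omega\setminus B$ corresponded to a chain $U_{\xi_1}\supset\dots\supset U_{\xi_N}$, the point $\omega$ with coordinates $\omega_j=\xi_j$ would belong to $B$ if and only if it did not.

Now let $B\in\mathcal D$ be arbitrary, with chain $E_1\supset\dots\supset E_N$. Choose continuous functions $d_{j,r}:\Omega\to[0,1]$ such that $E_j$ is the union over $r$ of their zero sets. Let $\sigma(\omega)$ consist of the following inequalities, for $i=1,\dots,n$ and $r=1,2,\dots$:
$$x_i+d_{2i-1,r}(\omega)>0,\qquad \Big(\prod_{l\le r}d_{2i,l}(\omega)\Big)\Big(\frac1r-x_i\Big)\ge0,\qquad d_{N,r}(\omega)>0 .$$
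This defines a continuous map from $\Omega$ to $\Theta$.

If $\omega\notin E_{2i-1}$, the inequalities in $x_i$ are solved by $x_i=0$. If $\omega\in E_{2i}$, only finitely many of the weak ones are nontrivial, and a small $x_i>0$ is a solution. If $\omega\in E_{2i-1}\setminus E_{2i}$, they require $0<x_i\le1/r$ for all $r$, which is impossible. Finally, the last group of inequalities fails exactly when $\omega\in E_N$. Hence $\sigma(\omega)$ is consistent if and only if $\omega\notin B$.

If consistency were a Boolean combination of $2n$ simple conditions, then $\Omega\setminus B$ would be a Boolean combination of $2n$ sets of type $F_\sigma$. By the first fact, $\Omega\setminus B\in\mathcal D$ for every $B\in\mathcal D$. This contradicts the second fact. ∎

## 5. LINEAR OPTIMIZATION

Let $Z\subset\mathbb R^n$ have finite Helly number $h$, and consider the problem
$$(P)\qquad \inf\ c'x\quad\text{s.t.}\quad x\in F\cap Z,$$
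with value $v(P)$. For finite weak systems, a finite value is determined by $h-1$ constraints [1, Proposition 1.2]. Limit inequalities extend this to all systems (1.1), without a constraint qualification.

**PROPOSITION 5.1.** *Assume that $v(P)$ is finite. Then $\widehat\sigma$ has a subsystem of at most $h-1$ inequalities, with solution set $G$, such that $\inf\{c'x\mid x\in G\cap Z\}$ equals $v(P)$ and is attained if and only if $(P)$ is solvable.*

**Proof.** Add to $\sigma$ the inequality $c'x<v(P)$ if $(P)$ is solvable, and $c'x\le v(P)$ otherwise. The new system has no solution in $Z$. Its limit inequalities are those of $\sigma$ together with the added one.

By Proposition 2.1(i), at most $h$ of them have no common solution in $Z$. The added inequality is among these, since $F\cap Z\ne\emptyset$. Let $G$ be the solution set of the others. Then $F\subset G$, and every point of $G\cap Z$ violates the added inequality. Both assertions follow. ∎

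Thus $n$ limit inequalities suffice for real variables, and $2^n-1$ for integer variables. For real variables we also obtain an exact optimality criterion. Unlike the converse of the KKT condition in [9, Proposition 5.1], it needs no LFM assumption.

**COROLLARY 5.1.** *Let $Z=\mathbb R^n$ and $\hat x\in F$. Then $\hat x$ is optimal for $(P)$ if and only if the inequality $c'x<c'\hat x$, together with at most $n$ inequalities of $\widehat\sigma$, has a refutation of length at most $n$.*

**Proof.** Apply Proposition 2.1(ii) to $\sigma\cup\{c'x<c'\hat x\}$. Any refuted subsystem contains the added inequality, because $\hat x$ solves $\widehat\sigma$. ∎

## REFERENCES

1. G. Averkov and R. Weismantel, Transversal numbers over subsets of linear spaces, *Adv. Geom.* 12 (2012) 19–28; arXiv:1002.0948.
2. J.M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981) 495–530.
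3. L.M. Cabrer and D. Mundici, Severi–Bouligand tangents, Frenet frames and Riesz spaces, *Adv. in Appl. Math.* 64 (2015) 1–20.
4. W.B. Carver, Systems of linear inequalities, *Ann. of Math.* 23 (1922) 212–220.
5. J.-P. Doignon, Convexity in cristallographical lattices, *J. Geom.* 3 (1973) 71–85.
6. R.J. Duffin, R.G. Jeroslow and L.A. Karlovitz, Duality in semi-infinite linear programming, in *Semi-Infinite Programming and Applications*, Springer, 1983.
7. M.D. Fajardo, M.A. Goberna, M.M.L. Rodríguez and J. Vicente-Pérez, *Even Convexity and Optimization: Handling Strict Inequalities*, Springer, 2020.
8. K. Fan, On infinite systems of linear inequalities, *J. Math. Anal. Appl.* 21 (1968) 475–478.
9. M.A. Goberna, V. Jornet and M.M.L. Rodríguez, On linear systems containing strict inequalities, *Linear Algebra Appl.* 360 (2003) 151–171.
10. M.A. Goberna and M.A. López, *Linear Semi-Infinite Optimization*, Wiley, 1998.
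11. M.A. Goberna and M.M.L. Rodríguez, Analyzing linear systems containing strict inequalities via evenly convex hulls, *European J. Oper. Res.* 169 (2006) 1079–1095.
12. R.G. Jeroslow and K.O. Kortanek, On semi-infinite systems of linear inequalities, *Israel J. Math.* 10 (1971) 252–258.
13. A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
14. V. Klee, The critical set of a convex body, *Amer. J. Math.* 75 (1953) 178–188.
15. J.-G. Liu and Q. Guo, Theorems of Helly's type for partially-closed half-spaces, *Commun. Math. Res.* 34 (2018) 117–124.
16. M. Liu and G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, *Math. Program.* 167 (2018) 435–480.
17. J.E. Martínez-Legaz and I. Singer, The structure of hemispaces in $\mathbb R^n$, *Linear Algebra Appl.* 110 (1988) 117–179.
18. J.E. Martínez-Legaz and J. Vicente-Pérez, Lexicographical representation of convex sets, *J. Convex Anal.* 19 (2012) 485–496.
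19. R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
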